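# A sharp vertex-count lower bound for *a posteriori* feasibility guarantees under continuously distributed affine constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pantazis, Fele and Margellos (2020) certify all Nash equilibria of a scenario-based game by bounding the largest probability of violation over the sampled polytope in terms of its number of facets. We study how far such certificates can be improved when each scenario is one affine constraint whose boundary contains any given point with probability zero. Let $K_N$ be the number of vertices after $N$ samples. In fixed dimension, for every such distribution and every $N$, the largest violation is at least $(1-o(1))\ln K_N/N$ at any fixed confidence level, the error term vanishing as $K_N$ grows. If $K_N\to\infty$ in probability, a distribution-free certificate comes within a factor arbitrarily close to one of this bound, along sample sizes of logarithmic density one. We also show that, in dimension $d\ge2$, the worst point exceeds the worst vertex by $O(d\ln d/N)$ in expectation, which is optimal up to the factor $\ln d$.

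*Keywords:* Scenario approach, Nash equilibria, Feasibility guarantees, Lower bounds, Random polytopes

## 1. Introduction

A game with shared constraints often has a continuum of Nash equilibria (NE), and a designer may have no control over which one the agents reach. If the constraints are uncertain and known only through samples, it is therefore natural to certify all feasible decisions at once. The relevant quantity is $\mathbb V(\Pi_N)$, the largest probability of violation among the points of the polytope $\Pi_N\subset\mathbb R^d$ cut out by $N$ sampled constraints.

Building on the scenario approach (Calafiore and Campi, 2005; Campi et al., 2018), Pantazis et al. (2020) proved that $\mathbb V(\Pi_N)\le\epsilon(F_N)$ with high confidence. Here $F_N$ is the number of facets, and their function satisfies $\epsilon(k)\ge k/N$. The method was later extended to convex constraints (Pantazis et al., 2022) and to variational inequalities (Fabiani et al., 2022). It passes through the probability that a new constraint cuts the set anywhere. For non-atomic distributions that probability is close to the number of sampled facets divided by $N$ (Campi and Garatti, 2023), so this route cannot give much less.

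Pantazis et al. (2020) also showed, following Grammatico et al. (2016), that $\mathbb V(\Pi_N)$ is at most $d+1$ times the largest violation at a vertex. In their simulations the two quantities coincided, and they asked for which problems this happens. It does for symmetric log-concave data at violation levels below $1/2$, because chance constraints are then convex (Lagoa et al., 2005).

Smaller upper bounds come from learning theory. Refining Hanneke (2016), Hanneke and Kontorovich (2021) give a bound which here is of order $d\ln F_{\lfloor N/2\rfloor}/N$. By polarity, $\mathbb V(\Pi_N)$ is also the largest measure of a halfspace that misses a random convex hull. In that form it has been studied for uniform measures (Bárány and Dalla, 1997; Leroux et al., 2025), and it is related to maximal spacings (Janson, 1987). For general measures, Bárány et al. (2020) and Pafis (2026) estimate the total measure outside the hull. The logarithmic lower bounds known to us concern particular or worst-case distributions. They leave open how small a certificate can be for the distribution at hand.

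Our results hold for one affine constraint per scenario, under a continuity assumption that requires neither a density nor any shape condition. The contributions are these:

1. We prove that, in fixed dimension, $N\mathbb V(\Pi_N)\ge(1-o(1))\ln K_N$ with high confidence for every admissible distribution, where $K_N$ is the number of vertices (Theorem 1). This limits every certificate, even one that knows the distribution.
2. We replace the factor $d+1$ by an additive error whose mean is $O(d\ln d/N)$ for $d\ge 2$ (Theorem 2). Hence the worst violation is attained at a vertex to first order whenever $K_N\to\infty$ in probability.
3. We show that the constant one is sharp for each admissible distribution with $K_N\to\infty$ in probability: $N\mathbb V(\Pi_N)/\ln K_N\to1$ in probability along sample sizes of logarithmic density one (Theorem 3).

Section 2 gives the setting and a motivating game. Section 3 contains the theorems and their proofs, and Section 4 gives examples that delimit them. Section 5 concludes. Two auxiliary lemmas are proved in the Appendix.

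## 2. Scenario polytopes and games with uncertain constraints

### 2.1 Feasibility set-up

A scenario is a pair $\delta=(a,b)\in\mathbb R^{d+1}$ with law $\mathbb P$, and it imposes the constraint $g(x,\delta)=a^Tx-b\le0$. Let $\delta_1,\delta_2,\dots$ be independent scenarios, and write $g_i=g(\cdot,\delta_i)$ and $[N]=\{1,\dots,N\}$. The symbols $\Pr$ and $\mathbb E$ refer to all random draws. Given a deterministic set $X\subset\mathbb R^d$ and a finite index set $S$, put

$$\Pi(S)=\{x\in X: g_i(x)\le0\text{ for all }i\in S\},\qquad \Pi_N=\Pi([N]).$$

Let $K(S)$ be the number of vertices of $\Pi(S)$, and let $K_N$ and $F_N$ count the vertices and facets of $\Pi_N$. In particular, $X$ has $F_0$ facets.

**Assumption 1.**

1. $X$ is a compact convex polytope.
2. For every $N$, almost surely $\Pi_N$ has non-empty interior.
3. $\mathbb P\{g(x,\delta)=0\}=0$ for every $x\in X$.

Only item 3 is added to the setting of Pantazis et al. (2020). It holds, for instance, if $b$ has a density given $a$, as in their planar example. It implies that, almost surely,

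$$\text{at most } d \text{ of the functions } g_i \text{ vanish at any point of } X. \tag{1}$$

Indeed, if the common zero set of some of the $g_i$ meets $X$, a further independent function almost surely does not vanish on all of that set, and so lowers its dimension.

**Definition 1.** The probability of violation of $x\in X$ is $V(x)=\mathbb P\{g(x,\delta)>0\}$, and $\mathbb V(\Pi_N)=\max_{x\in\Pi_N}V(x)$. The $j$-skeleton of a polytope is the union of its faces of dimension at most $j$. We write $V_j$ for the maximum of $V$ on the $j$-skeleton of $\Pi_N$.

Thus $V_0$ is the worst violation at a vertex and $V_d=\mathbb V(\Pi_N)$. The maxima exist because item 3 makes $V$ continuous on $X$. Ties between maximizers are always broken lexicographically.

### 2.2 A capacity sharing game

Suppose that $d$ agents choose consumptions $x_1,\dots,x_d\in[0,1]$, subject to shared sampled capacity constraints with $a\ge0$. Each agent's cost is strictly decreasing in her own consumption. A point of $\Pi_N$ is then a NE exactly when no agent can feasibly raise her own consumption.

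Given $x\in\Pi_N$, maximize $\sum_iy_i$ over $\{y\in\Pi_N:y\ge x\}$. A maximizer $y$ is a NE, and $V(y)\ge V(x)$ because $a\ge0$. Therefore

$$\max\{V(x):x\text{ is a NE}\}=\mathbb V(\Pi_N). \tag{2}$$

In this game, certifying all equilibria is the same as certifying the whole polytope.

## 3. Limits of probabilistic guarantees for feasibility programs

### 3.1 A lower bound for every distribution

We first study a random subset of a fixed finite pool of constraints.

**Definition 2.** Given affine functions $g_1,\dots,g_n$, let $A(x)=\{i:g_i(x)\ge0\}$. A *node* is a point of $X$ that is the unique solution of $d$ equations chosen among the equations $g_i=0$ and the facet equations of $X$. For $S\subseteq[n]$, let $\mathcal N(S)$ be the set of nodes in $\Pi(S)$.

Every vertex of $\Pi(S)$ is a node. Moreover, for any $A\subseteq[n]$,

$$\text{at most }(|A|+F_0)^d\text{ nodes }y\text{ satisfy }A(y)\subseteq A. \tag{3}$$

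**Proposition 1.** *Let $p\in(0,1/2]$, $q=1-p$ and $\gamma\in(0,1)$. Fix affine functions $g_1,\dots,g_n$ satisfying (1), and let $S$ contain each index independently with probability $p$. For every integer $m\ge1$,*

$$\Pr\Big\{|A(x)|\le m\text{ for all }x\in\Pi(S),\ \text{ and }\ |\mathcal N(S)|\ge(e^{\gamma}/q)^m\Big\}\le Ce^{-cm},$$

*where $c,C>0$ depend only on $p,\gamma,d,F_0$.*

The proof weights each node so that one more violated constraint gains slightly more weight than it costs in probability. Most of the weight must then lie on nodes that cannot be pushed across many further constraints. Only a few sampled constraints can be responsible for this, and a geometric lemma shows that such nodes are few.

*Proof:* Put $\sigma=\gamma/4$, $\theta=e^{2\sigma}/q$ and $\kappa=1-e^{-\sigma}$. Choose $\alpha\in(0,1/2)$ with

$$\alpha\ln\frac{2e}{\kappa\alpha}<\frac{\sigma}{2d},$$

and let $t=\lceil\alpha m\rceil$ and $t'=t+3d$. By enlarging $C$ we may assume that $m$ is large, and in particular that $t'\le m$. Define

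$$Z(S)=\sum_{y\in\mathcal N(S),\ |A(y)|\le2m}\theta^{|A(y)|}.$$

Let $\nu_S$ give mass $\theta^{|A(y)|}/Z(S)$ to each node in this sum, with $\nu_S=0$ if the sum is empty. Write $\pi(S)=p^{|S|}q^{n-|S|}$.

*Step 1: few constraints block.* Call $J\subseteq S$ *blocking* if

$$Z(S\setminus J)>e^{\sigma|J|}Z(S).$$

The empty set is not blocking. Let $W=W(S)$ be the union of the inclusion-minimal blocking sets of size at most $t'$.

Let $J$ be one of these sets and put $T=S\setminus J$. For $i\in J$, minimality gives

$$Z(T\cup\{i\})\le e^{\sigma(|J|-1)}Z(S)<e^{-\sigma}Z(T).$$

This says that $\nu_T\{y:g_i(y)>0\}>\kappa$. Since $\sum_i\nu_T\{y:g_i(y)>0\}\le2m$, at most $L=\lceil2m/\kappa\rceil$ indices have this property for a given $T$. Also $\pi(T\cup J)\le\pi(T)$, because $p\le q$. Summing over $T$ and $J$,

$$\mathbb E|W|\le t'\sum_{r\le t'}\binom Lr\le t'\Big(\frac{eL}{t'}\Big)^{t'}\le e^{\sigma m/(2d)}.$$

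The last inequality holds for large $m$ by the choice of $\alpha$. Markov's inequality gives

$$\Pr\{|W|>e^{\sigma m/d}\}\le e^{-\sigma m/(2d)}. \tag{4}$$

*Step 2: movable nodes carry little weight.* Let $Q=\Pi(W)$, which contains $\Pi(S)$. Call $y\in\mathcal N(S)$ *movable* if $|A(y)|\le m$ and some $z\in Q$ satisfies $A(z)\supseteq A(y)$ and $|A(z)|\ge|A(y)|+t$.

For each such pair $(S,y)$ we select a node $y'\in Q$ with

$$A(y')\supseteq A(y),\qquad s:=|A(y')|-|A(y)|\in[t,t+2d]. \tag{5}$$

To find it, move along the segment from $y$ to $z$. The set $A(\cdot)$ increases, and by (1) each jump adds at most $d$ indices. Stop at the first point $u$ with $|A(u)|\ge|A(y)|+t$. Let $y'$ be a vertex of the non-empty polytope

$$\{x\in Q:\ g_i(x)\ge0\text{ for }i\in A(u),\ \ g_i(x)\le0\text{ for }i\notin A(u)\}.$$

Then $A(y')\supseteq A(u)$, and $g_i(y')=0$ for every additional index $i$. So (5) follows from (1).

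Let $I=\{i\in S:g_i(y')>0\}$ and $T=S\setminus I$. Then $y'\in\mathcal N(T)$ and $|A(y')|\le2m$. Moreover,

$$I\subseteq D:=\{i\in A(y'):g_i(y)\le0\},\qquad |D|\le s+d\le t'.$$

Since $y'\in Q$, the set $I$ is disjoint from $W$. Hence $I$ is not blocking, as otherwise it would contain a non-empty minimal blocking set of size at most $t'$. Thus $Z(T)\le e^{\sigma(s+d)}Z(S)$, and

$$\pi(S)\nu_S(y)\le(p/q)^{|I|}\,\theta^{-s}e^{\sigma(s+d)}\,\pi(T)\nu_T(y').$$

We sum this over all pairs $(S,y)$ with $y$ movable. Given $(T,y')$, there are at most $(2m+F_0)^d$ choices of $y$, by (3). Given $y$ as well, $S$ is determined by $I\subseteq D$, and

$$\sum_{I\subseteq D}(p/q)^{|I|}=q^{-|D|}\le q^{-s-d}.$$

Finally $\sum_{T,y'}\pi(T)\nu_T(y')\le1$. Using $\theta q=e^{2\sigma}$ and $s\ge t$, we obtain

$$\mathbb E\,\nu_S\{y\text{ movable}\}\le\big(2e(2m+F_0)\big)^de^{-\sigma t}. \tag{6}$$

*Step 3: the other nodes are few.* By (4), (6) and Markov's inequality, outside an event of probability at most $Ce^{-cm}$ we have $|W|\le e^{\sigma m/d}$ and $\nu_S\{y\text{ movable}\}\le1/2$. Suppose that this holds and that $|A(x)|\le m$ on $\Pi(S)$.

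If $y\in\mathcal N(S)$ is not movable, then $A(y)$ lies in an inclusion-maximal member of $\{A(x):x\in Q\}$ of size less than $m+t\le2m$. The polytope $Q$ has at most $F_0+|W|$ facets. By Lemma 1 in the Appendix, there are at most $(F_0+|W|+2m+1)^d$ such members. The nodes that are not movable carry at least half of $Z(S)$, so (3) gives

$$|\mathcal N(S)|\le Z(S)\le2\theta^m(F_0+|W|+2m+1)^d(2m+F_0)^d\le q^{-m}e^{3\sigma m+O(\ln m)}.$$

For large $m$ this is less than $(e^\gamma/q)^m$. ∎

We can now state the main result.

**Theorem 1.** *Under Assumption 1, for each $\eta\in(0,1)$ there is a constant $C$, depending only on $\eta,d,F_0$, such that for all $N\ge1$ and $\beta\in(0,1)$,*

$$\Pr\Big\{N\,\mathbb V(\Pi_N)<(1-\eta)\ln K_N-C\ln\frac2\beta\Big\}\le\beta.$$

*Proof:* All constants, and the meaning of "large $k$", depend only on $\eta,d,F_0$. For an integer $k\ge1$ let

$$E_k=\{e^k\le K_N<e^{k+1},\ \ N\mathbb V(\Pi_N)\le(1-\eta)k\}.$$

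It suffices to show that $\Pr(E_k)\le C_1e^{-c_1k}$. Indeed, there is then a positive integer $k_1\le C\ln(2/\beta)$ with $\sum_{k\ge k_1}\Pr(E_k)\le\beta$. Outside these events, either $\ln K_N<k_1$ or $N\mathbb V(\Pi_N)>(1-\eta)(\ln K_N-1)$. In both cases $N\mathbb V(\Pi_N)\ge(1-\eta)\ln K_N-k_1$.

We may take $k$ large. If $E_k$ is non-empty, then $e^k\le(N+F_0)^d$, and so $k\le\sqrt N/4$. Set

$$\ell=\Big\lceil\frac{64(d+1)}{\eta^2}\Big\rceil,\quad n=\ell N,\quad p=\frac1\ell,\quad\gamma=\frac{\eta}{8\ell},\quad m=\lfloor(1-\eta/2)\ell k\rfloor.$$

Draw further scenarios $\delta_{N+1},\dots,\delta_n$ and an independent $B\sim\mathrm{Bin}(n,p)$. Put $S=[B]$. By exchangeability and (1), the bound of Proposition 1 applies to this $S$. We show that, conditionally on any $(\delta_1,\dots,\delta_N)\in E_k$, the event in that proposition has probability at least $1/24$.

*Many nodes survive.* The integer mean $N$ is a median of $B$ (Kaas and Buhrman, 1980). With Chebyshev's inequality, this gives $\Pr\{N\le B\le N+2\sqrt N\}\ge1/4$. For such $B$, each vertex of $\Pi_N$ is excluded from $\Pi(S)$ with probability at most $2\sqrt N\,k/N\le1/2$. By Markov's inequality, at least a quarter of the vertices survive with probability at least $1/3$. So, with probability at least $1/12$,

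$$\Pi(S)\subseteq\Pi_N\quad\text{and}\quad|\mathcal N(S)|\ge e^k/4. \tag{7}$$

Since $\ln(1/q)\le1/(\ell-1)\le(1+\eta/8)/\ell$, we have

$$m\big(\gamma+\ln(1/q)\big)\le(1-\eta/2)(1+\eta/4)k\le(1-\eta/4)k.$$

Thus $e^k/4\ge(e^\gamma/q)^m$ for large $k$.

*All the sets $A(x)$ are small.* For $x\in\Pi_N$, any vertex $y$ of $\{u\in\Pi_N:g_i(u)\ge0\text{ for }i\in A(x)\}$ satisfies $A(y)\supseteq A(x)$. Such a $y$ is the unique point of the affine hull of some face of $\Pi_N$ at which some $r\le d$ of the new functions vanish. We take a union bound over these choices.

The polytope $\Pi_N$ has at most $K_N^{d+1}$ faces. A new function vanishes somewhere on $\Pi_N$ with probability at most $K_Nk/N$, since it must then be non-negative at a vertex. Given the $r$ functions that determine $y\in\Pi_N$, the number of constraints violated at $y$ is stochastically dominated by a binomial variable of mean $(1-\eta)\ell k$. By (1), for large $k$, the inequality $|A(y)|>m$ requires that number to exceed $(1-\eta)\ell k+\eta\ell k/4$. Chernoff's bound gives

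$$\Pr\Big\{\max_{x\in\Pi_N}|A(x)|>m\ \Big|\ \delta_1,\dots,\delta_N\Big\}\le K_N^{d+1}(1+\ell kK_N)^d\,e^{-\eta^2\ell k/32}.$$

As $K_N<e^{k+1}$ and $\eta^2\ell/32\ge2d+2$, the right side is at most $1/24$ for large $k$.

Combining this with (7) and Proposition 1 yields $\Pr(E_k)\le24Ce^{-cm}$, as required. ∎

### 3.2 The worst point and the worst vertex

Let $\Gamma_N=\mathbb V(\Pi_N)-V_0$. The bounds below do not depend on $X$, on $\mathbb P$, or on the number of facets. Their proofs use exchangeability in the manner of Efron (1965). The device of deleting active constraints one at a time appears in Matoušek (1995).

**Theorem 2.** *Under Assumption 1, for all $N\ge1$ and $\beta\in(0,1)$,*

$$\Pr\Big\{\Gamma_N>\frac{2d^2\ln(2/\beta)}N\Big\}\le\beta,\qquad \mathbb E\,\Gamma_N\le\frac{d(1+31\log_2d)}N.$$

*Proof:* We first show that, for $1\le j\le d$ and every integer $r\ge1$,

$$\mathbb E(V_j-V_{j-1})^r\le d^r\Big/\binom{N+r}r\le r!\,(d/N)^r. \tag{8}$$

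Suppose that $V_j>V_{j-1}$. Let $x$ maximize $V$ on the $j$-skeleton, and move from $x$ towards a vertex of the $j$-face containing it. By continuity there is a first point $z$ with $V(z)=V_{j-1}$. The set

$$H=\{\delta:g(x,\delta)>0>g(z,\delta)\}$$

has probability at least $V_j-V_{j-1}$.

Suppose that $\delta_{N+1},\dots,\delta_{N+r}$ all lie in $H$, and let $I$ be a non-empty set of these new indices. Each $g_i$ with $i\in I$ has a zero in the open segment $(x,z)$. The zero nearest to $z$ belongs to the $(j-1)$-skeleton of $\Pi([N]\cup I)$, and its violation exceeds $V_{j-1}$. Consequently some constraint in $I$ is active at the maximizer of $V$ on that skeleton. Otherwise the maximizer would belong to the $(j-1)$-skeleton of $\Pi_N$.

Now consider the following procedure. Start from $[N+r]$ and, $r$ times, delete an index that is active at the maximizer on the current $(j-1)$-skeleton. By (1), at most $d^r$ sets can be deleted in this way. We have just shown that $\{N+1,\dots,N+r\}$ is one of them with probability at least $\mathbb E(V_j-V_{j-1})^r$. By exchangeability, all $r$-subsets are equally likely to be one of them. This proves (8).

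Minkowski's inequality gives $\mathbb E\,\Gamma_N^r\le r!\,(d^2/N)^r$. Hence $\mathbb E\exp(N\Gamma_N/(2d^2))\le2$, which implies the first assertion.

For the second, fix $2\le j\le d$ and $\epsilon\in(0,1)$. Put $s=\lfloor j/2\rfloor+1$ and draw $n=\lfloor2j/\epsilon\rfloor$ new scenarios. Nodes now refer to all $N+n$ functions. For $S\subseteq[N+n]$, let $y^*(S)$ maximize $V$ over $\mathcal N(S)$.

Let $x$ attain $V_j$ in a $j$-face $G$ of $\Pi_N$. Let $y$ be the lexicographically smallest point of

$$\{u\in G:\ g_i(u)\ge0\text{ for every new index }i\text{ with }g_i(x)>0\}.$$

Then $y\in\mathcal N([N])$. Given the first $N$ scenarios, $y$ solves a convex scenario program in $j$ variables with $n$ samples, which is feasible because it admits $x$. The expected violation of such a solution is at most $j/(n+1)$ (Calafiore and Campi, 2005). Here that violation is

$$\mathbb P\{g(x,\delta)>0>g(y,\delta)\}\ge V(x)-V(y).$$

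Since $j/(n+1)\le\epsilon/2$, we get $V(y^*([N]))\ge V_j-\epsilon$ with conditional probability at least $1/2$.

If also $V_j-V_{s-1}>\epsilon$, then $y^*([N])$ lies outside the $(s-1)$-skeleton of $\Pi_N$. As it is a node, at least $s$ of the new functions vanish there.

Fix a set $I$ of $s$ new indices. If all their functions vanish at $y^*([N])$, then $y^*([N]\cup I)=y^*([N])$, so they all vanish at $y^*([N]\cup I)$. By (1) and exchangeability within $[N]\cup I$, this has probability at most $\binom ds/\binom{N+s}s$. Therefore

$$\Pr\{V_j-V_{\lfloor j/2\rfloor}>\epsilon\}\le2\binom ns\binom ds\Big/\binom{N+s}s\le2\Big(\frac{edn}{sN}\Big)^s\le2\Big(\frac{4ed}{N\epsilon}\Big)^s.$$

Since $s\ge2$, this probability is at most $\min\{1,2(4ed/(N\epsilon))^2\}$. Integrating over $\epsilon$ gives

$$\mathbb E(V_j-V_{\lfloor j/2\rfloor})\le8\sqrt2\,ed/N\le31d/N.$$

Halving takes $j$ from $d$ to $1$ in $\lfloor\log_2d\rfloor$ steps, and (8) gives $\mathbb E(V_1-V_0)\le d/N$. ∎

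### 3.3 A matching certificate

The following certificate combines Theorem 2 with the resampling idea of Clarkson and Shor (1989). Its purpose is to show that Theorem 1 is sharp, and we make no claim about its computational cost.

Fix $\lambda,\beta\in(0,1)$ and put $n=\lceil\lambda N\rceil$. Take $N$ large enough that $d\le n<N$, and let $\rho=\binom nd/\binom Nd$. Let $\hat K_N$ be the smallest integer such that at most a fraction $\rho/2$ of the $n$-subsets $I\subseteq[N]$ have $K(I)>\hat K_N$. Define

$$\hat\epsilon_N=\frac{\ln\hat K_N+\ln(4/(\rho\beta))}{N-n}+\frac{2d^2\ln(4/\beta)}N.$$

A set $\mathcal T\subseteq\mathbb N$ has *logarithmic density one* if $\sum_{N\in\mathcal T,\,N\le T}1/N\sim\ln T$ as $T\to\infty$.

**Theorem 3.** *Let Assumption 1 hold.*

1. *For every $N$ as above, $\Pr\{\mathbb V(\Pi_N)>\hat\epsilon_N\}\le\beta$.*
2. *Suppose that $K_N\to\infty$ in probability. There is a set $\mathcal T$ of logarithmic density one, depending only on $X$ and $\mathbb P$, along which*
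$$\frac{N\,\mathbb V(\Pi_N)}{\ln K_N}\to1\quad\text{in probability},$$
*and $\Pr\{\hat\epsilon_N>\xi\,\mathbb V(\Pi_N)\}\to0$ for every $\xi>1/(1-\lambda)$.*
3. *If, in addition, $\ln K_{\lceil\lambda N\rceil}/\ln K_N\to1$ in probability for every $\lambda\in(0,1)$, one can take $\mathcal T=\mathbb N$.*

*Proof:* Put $s=\ln(4/(\rho\beta))$. For an $n$-subset $I$, let $E_I$ be the event that some vertex $w$ of $\Pi(I)$ belongs to $\Pi_N$ and satisfies $(N-n)V(w)>\ln K(I)+s$. Conditioning on the scenarios in $I$ and summing over the vertices gives $\Pr(E_I)\le e^{-s}$.

Suppose that $(N-n)V_0>\ln\hat K_N+s$. The worst vertex of $\Pi_N$ has at most $d$ active sampled constraints, so it is a vertex of $\Pi(I)$ for at least a fraction $\rho$ of the sets $I$. Thus $E_I$ holds for at least a fraction $\rho/2$ of them. By Markov's inequality, this has probability at most $2e^{-s}/\rho=\beta/2$. Theorem 2, applied with $\beta/2$, now gives item 1.

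For item 2 and each integer $h\ge2$, let

$$f_N(h)=\Pr\Big\{\max_{N/h\le i\le N}\ln K_i>(1+1/h)\ln K_N\Big\}.$$

Let $O_N$ be the variation defined in Lemma 2 of the Appendix. For every $u>0$,

$$f_N(h)\le\Pr\{\ln K_N<hu\}+\mathbb E\,O_N/u.$$

The first term tends to zero and $u$ is arbitrary, so Lemma 2 gives $\sum_{N\le T}f_N(h)/N=o(\ln T)$. The same then holds for $f_N=\sum_{h\ge2}2^{-h}f_N(h)$. Each of the increasing sets $\{N:f_N>1/r\}$, $r\in\mathbb N$, therefore has logarithmic density zero. Removing a sufficiently remote tail of each from $\mathbb N$ leaves a set $\mathcal T$ of logarithmic density one along which $f_N\to0$. Along $\mathcal T$ we obtain

$$\Pr\{K_{\lceil\lambda N\rceil}>K_N^{1+\zeta}\}\to0\qquad\text{for all }\lambda\in(0,1),\ \zeta>0. \tag{9}$$

Under the hypothesis of item 3, (9) holds along all of $\mathbb N$.

By the definition of $\hat K_N$, exchangeability and Markov's inequality,

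$$\Pr\{\hat K_N>K_N^{1+\zeta}\}\le\frac2\rho\Pr\{K_n>K_N^{1+\zeta}\}.$$

Since $\rho\to\lambda^d$, (9) shows that $\Pr\{N\hat\epsilon_N>\xi\ln K_N\}\to0$ for every $\xi>1/(1-\lambda)$. Item 1 then gives

$$\limsup_{N\in\mathcal T}\Pr\{N\mathbb V(\Pi_N)>\xi\ln K_N\}\le\beta.$$

Here $\lambda$ and $\beta$ are arbitrary, and Theorem 1 supplies the matching lower bound. Both limits follow. ∎

The next corollary collects the consequences for vertices and for equilibria.

**Corollary 1.** *Let Assumption 1 hold.*

1. *If $K_N\to\infty$ in probability, then $V_0/\mathbb V(\Pi_N)\to1$ in probability along all of $\mathbb N$.*
2. *In the game of Section 2.2, let $\tilde\epsilon$ be any function of the multisample, possibly depending on $\mathbb P$, which bounds the violation of every NE with confidence $1-\beta$. With $\eta$ and $C$ as in Theorem 1, it holds with probability at least $1-2\beta$ that*
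$$N\tilde\epsilon\ge(1-\eta)\ln K_N-C\ln(2/\beta).$$

*Proof:* In item 1, $N\mathbb V(\Pi_N)\to\infty$ in probability by Theorem 1, while $N\Gamma_N$ has bounded mean by Theorem 2. Item 2 follows from (2) and Theorem 1. ∎

Since $\ln K_N\le d\ln F_N$, the facet certificate of Pantazis et al. (2020) overestimates $\mathbb V(\Pi_N)$ by a factor of at least $(1-o(1))F_N/(d\ln F_N)$ in the setting of Theorem 3, whenever $F_N\le N$. By Theorem 1, no certificate can go below $\ln K_N/N$ to first order.

## 4. Examples

### 4.1 The facet count does not determine the violation

Let $d=2r$ and $X=[-2,2]^d$, and fix $1\le h\le r$. A scenario picks one of the first $h$ coordinate pairs uniformly at random. On that pair $x_{(j)}$ it imposes $u^Tx_{(j)}\le1$, where $u$ is uniform on the unit circle. Assumption 1 holds, and $\Pi_N$ is a product of polygons.

Let $N_j$ be the number of scenarios that pick pair $j$. With probability tending to one,

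$$F_N=N+4(r-h),\qquad K_N=4^{r-h}\prod_{j\le h}N_j.$$

Item 3 of Theorem 3 gives $N\mathbb V(\Pi_N)/\ln N\to h$ in probability. So $F_N\sim N$ in every case, while the leading constant takes each value from $1$ to $d/2$.

### 4.2 A gap of order $d/N$

Let $N\ge d\ge2$ and $X=\{x\ge0:\sum_ix_i\le d\}$. For each $i$, with probability $1/N$ the scenario is $x_i\le b$, where $b$ is uniform on $(0,1)$. Otherwise it is the redundant constraint $x_1\le d+1$. Assumption 1 holds, and

$$V(x)=\frac1N\sum_{i=1}^d\min\{x_i,1\}.$$

Let $U$ be the number of coordinates that receive no bound of the first kind. Setting these to one, and the others to their smallest sampled bounds, gives a feasible point. At a vertex, at most one of the $U$ coordinates is positive, since otherwise mass could be moved between two of them in either direction. Hence $\Gamma_N\ge(U-1)/N$. As $\mathbb EU=d(1-1/N)^N\ge d/4$,

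$$\mathbb E\,\Gamma_N\ge\frac{d/4-1}N.$$

The worst point therefore need not be a vertex, and the expectation bound of Theorem 2 is optimal up to a factor of order $\ln d$.

### 4.3 The continuity assumption is needed

If $\mathbb P$ has finite support, then eventually $\mathbb V(\Pi_N)=0$, while for $d\ge2$ the final number of vertices can be arbitrarily large. So Theorem 1 fails without item 3 of Assumption 1.

For Theorem 2, let $X$ be a regular polygon with $2s$ edges, and put $N=s^2$ and $\tau=\frac18\ln s$. To every second edge attach two constraints, one for each endpoint. Each cuts off a thin triangle containing that endpoint and two thirds of the edge. Make the triangles of different edges disjoint. Give each constraint probability $\tau/N$, and put the remaining mass on a redundant constraint.

No vertex of $\Pi_N$ violates two constraints, so $V_0\le\tau/N$. Each pair is unsampled with probability asymptotic to $s^{-1/4}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, some pair is unsampled with probability tending to one. The midpoint of its edge is then feasible and has violation $2\tau/N$. Thus $N\Gamma_N\ge\frac1{16}\ln N$ with probability tending to one, already in the plane.

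## 5. Concluding remarks

For continuously distributed affine constraints in fixed dimension, $\ln K_N/N$ is a first-order lower bound on every certificate for the sampled polytope. When $K_N\to\infty$ in probability, the bound is attained along sample sizes of logarithmic density one, and the vertices account for the worst violation to first order.

The results have three limitations. The matching upper bound is not claimed for the exceptional sample sizes. The constant in Theorem 1 depends on $d$ and $F_0$ and has not been optimized. Finally, each scenario contributes a single inequality, so vector-valued models such as the charging problem of Pantazis et al. (2020) are not covered. We also leave open whether the factor $\ln d$ in Theorem 2 can be removed.

## 6. Appendix

**Lemma 1.** *Let $g_1,\dots,g_n$ be affine functions and let $A(x)=\{i:g_i(x)\ge0\}$. Let $Q$ be a compact convex polytope of dimension $j$ with at most $f$ facets. At most $(f+M+1)^j$ inclusion-maximal members of $\{A(x):x\in Q\}$ have size at most $M$.*

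*Proof:* We use induction on $j$, the case $j=0$ being clear. If there is any such member, fix one and write it as $A(o)$ with $o\in Q$. Let $A=A(y)$ be another. By maximality, $A(x)=A$ throughout

$$Q_A=\{x\in Q:g_i(x)\ge0\text{ for all }i\in A\}.$$

Let $z$ be the last point of $Q_A$ on the ray from $o$ through $y$. Either $z$ lies on a facet of $Q$, or some $g_i$ with $i\in A$ vanishes at $z$ and strictly decreases along the ray. In the latter case $g_i(o)>0$.

So $A$ is attained, and is therefore maximal, on a facet of $Q$ or on one of the at most $M$ sections $Q\cap\{g_i=0\}$ with $g_i(o)>0$. Each of these polytopes has dimension less than $j$ and at most $f$ facets. The count is therefore at most $1+(f+M)(f+M+1)^{j-1}\le(f+M+1)^j$. ∎

**Lemma 2.** *Under Assumption 1, fix $h\ge2$ and let*

$$O_N=\sum_{N/h<i\le N}|\ln K_i-\ln K_{i-1}|.$$

*Then $\sum_{N\le T}\mathbb E\,O_N/N\le C\ln T$ for all $T\ge2$, where $C$ depends only on $h,d,F_0$.*

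*Proof:* Let $\phi$ be the fraction of the vertices of $\Pi_i$ at which $g_i$ vanishes. By (1) and exchangeability, $\mathbb E\phi\le d/i$. The other vertices are vertices of $\Pi_{i-1}$, so $K_{i-1}\ge(1-\phi)K_i$.

A vertex with $g_i=0$ does not minimize $g_i$ on $\Pi_i$, because $\Pi_i$ has non-empty interior. It therefore has a neighbour with $g_i<0$. Every vertex lies on at most $F_0+d$ facets, and so has at most $D=(F_0+d)^d$ neighbours. Hence $\phi\le D(1-\phi)$, and

$$\ln K_i-\ln K_{i-1}\le\frac{\phi}{1-\phi}\le(D+1)\phi.$$

The expected total increase of $\ln K_i$ up to time $T$ is thus at most $(D+1)d(1+\ln T)$. Since $\ln K_T\ge0$, the total decrease exceeds the total increase by at most $\ln K_0\le d\ln F_0$. It follows that

$$\sum_{i\le T}\mathbb E|\ln K_i-\ln K_{i-1}|=O(\ln T).$$

Finally, the term with index $i$ occurs in $O_N$ only for $i\le N<hi$, and the sum of $1/N$ over that range is at most $1+\ln h$. ∎
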